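# Coefficient Growth in Combinatorial Relaxation for the Maximum Degree of Minors

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Murota and Sato computes the maximum degrees of the minors of a Laurent polynomial matrix by correcting a matching estimate, always at the lowest order where it is wrong. This paper shows that, over the rationals, this rule cannot be relaxed much. We construct nonsingular $n\times n$ matrices of degree $O(n)$, with coefficients $0,\pm1,\pm2$, on which row eliminations aimed four or more orders beyond the correct ones produce numbers of more than $2^{n/2-3}$ bits. This happens for every choice of optimal dual solutions. It also happens when all row eliminations are aimed at the determinant, as in the earlier algorithm for a specified order.

In contrast, the Murota–Sato algorithm runs in polynomial time in the bit model. For an input of rank $r$ and degree $d$ with $b$-bit integer coefficients, its matrices have coefficients of $O(dr^2(b+\log dr))$ bits. A second construction attains $\Omega(dr)$ modifications and $\Omega(dr^2b)$ bits.

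**Keywords** Combinatorial relaxation · Degree of minor · Bit complexity · Lower bound

## 1 Introduction

The maximum degrees $\delta_1,\delta_2,\ldots$ of the minors of a rational matrix determine its Smith–McMillan form at infinity. Combinatorial relaxation, introduced by Murota [8], estimates $\delta_k$ by a weighted bipartite matching and modifies the matrix until the estimate is correct. Murota [9,10] and Iwata–Murota–Sakuta [7] treat one specified order $k$. Murota–Sato [12] obtain the entire sequence by correcting the orders from the lowest upward. For rank $r$ and degree $d$ they need $O(dr)$ modifications.

A natural way to improve their algorithm is to aim a modification at a higher order, so that it removes several cancellations at once. In terms of arithmetic operations this is harmless. Over $\mathbb{Q}$, however, the length of the numbers also matters. We prove the following results.

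- Row eliminations that look at least four orders ahead, or are aimed at the determinant, can produce numbers of more than $2^{n/2-3}$ bits from an $n\times n$ matrix of degree $O(n)$ (Theorem 1). No choice of optimal dual solutions or tie-breaking avoids this. In particular, the algorithm of [9], run for $k=n$ with its row modification, is not a polynomial-time algorithm over $\mathbb{Q}$. This remains so for bounded degree (Corollary 1).
- The algorithm of [12] keeps all coefficients within $O(dr^2(b+\log dr))$ bits on inputs with $b$-bit integer coefficients, and it runs in polynomial time (Theorem 2).
- The same algorithm can require $\Omega(dr)$ modifications and $\Omega(dr^2b)$ bits (Theorem 3). Thus its iteration bound is tight, and so is our bit bound when $b\ge\log dr$.

Hence computing all of $\delta_1,\ldots,\delta_n$ by row eliminations can be exponentially cheaper than computing $\delta_n$ directly by them.

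Coefficient growth is a classical issue for other elimination methods. Edmonds [2] proved that Gaussian elimination over $\mathbb{Q}$ takes polynomial time, and Fang–Havas [3] gave an exponential example for a variant of integer Gaussian elimination. Beckermann–Labahn [1] control coefficients in polynomial matrix computations by determinantal formulas. For relatives of combinatorial relaxation, Iwata–Kobayashi [6] and Hirai–Ikeda [5], the latter building on Hirai [4], avoid the issue by computing modulo primes. To our knowledge, neither an exponential example nor a polynomial bit bound was known for the algorithms studied here.

Our lower bounds concern these algorithms and not the problem itself. The values $\delta_k$ can also be computed in polynomial time from ranks of block Toeplitz matrices (Van Dooren–Dewilde–Vandewalle [14]; see also Oki [13]).

Section 2 recalls the relaxation and the algorithm of [12]. Section 3 proves the exponential lower bound, and Section 4 illustrates it. Section 5 determines the growth for the algorithm of [12], and Section 6 concludes.

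## 2 Preliminaries

### 2.1 Laurent Polynomial Matrices and Maximum Degree of Minors

Let $A$ be a nonzero $m\times n$ Laurent polynomial matrix in $x$ over $\mathbb{Q}$, with row set $R$, column set $C$ and rank $r$. We write $z=1/x$. Degrees are taken in $x$, and $\deg 0=-\infty$. Define

$$\delta_k(A)=\max\{\deg\det A[I,J]\mid |I|=|J|=k\}.$$

Let $d_{\max}$ and $d_{\min}$ be the largest and smallest exponents of $x$ in the input, and put $d=d_{\max}-d_{\min}$. Up to a power of $x$, the input is a polynomial matrix of degree $d$. The *bit length* of a rational number is the total number of binary digits of its reduced numerator and denominator.

A square matrix is *biproper* if it is nonsingular and all entries of it and of its inverse have degree at most $0$. Multiplication by a biproper matrix preserves every $\delta_k$ (see [11]).

### 2.2 Combinatorial Relaxation

Give the edge $(i,j)\in R\times C$ the weight $\deg A_{ij}$, and let $\hat\delta_k(A)$ be the maximum weight of a matching of size $k$, or $-\infty$ if there is none. Then $\delta_k(A)\le\hat\delta_k(A)$. The order $k$ is *tight* if equality holds. When finite, $\hat\delta_k(A)$ is the optimal value of

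$$\mathrm{DLP}(A,k):\quad \text{minimize }\sum_{i\in R}p_i+\sum_{j\in C}q_j+kt\quad\text{subject to }\ p_i+q_j+t\ge\deg A_{ij},\quad p,q\ge0 .$$

This program has an integral optimal solution, and all dual solutions below are integral. The *tight coefficient matrix* $A^*$ has as its $(i,j)$ entry the coefficient of $x^{p_i+q_j+t}$ in $A_{ij}$. By complementary slackness, the edges of an optimal matching satisfy their constraints with equality, and $p,q$ vanish at its unmatched vertices.

### 2.3 The Algorithm for the Entire Sequence

The algorithm of Murota–Sato [12] maintains sets $I\subseteq R$ and $J\subseteq C$ of size $k$ such that

$$\deg\det A[I,J]=\hat\delta_k(A)=\delta_k(A). \tag{1}$$

**Outline of the Murota–Sato Algorithm**

**Step 0:** Let $I$ and $J$ select an entry of maximum degree. Output $\delta_1$ and put $k:=1$.

**Step 1:** If $\hat\delta_{k+1}(A)<(k+1)d_{\min}$, halt. Otherwise take $(p,q,t)$ optimal for both $\mathrm{DLP}(A,k)$ and $\mathrm{DLP}(A,k+1)$.

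**Step 2:** If $\operatorname{rank}A^*>k$, go to Step 4.

**Step 3:** Put $\tilde U=-A^*[R\setminus I,J]\,A^*[I,J]^{-1}$. For all $i\notin I$ and $l\in I$, add $\tilde U_{il}z^{p_l}$ times row $l$ to row $i$. Return to Step 1.

**Step 4:** Enlarge $I$ and $J$ so that $A^*[I,J]$ is nonsingular of order $r^*=\operatorname{rank}A^*$. Output $\delta_l=\delta_k+(l-k)t$ for $k<l\le r^*$, put $k:=r^*$, and return to Step 1.

**Proposition 1 ([12], Lemmas 1–2 and Theorems 1–3)** *The dual solution in Step 1 exists, (1) is maintained, and the orders $1,\ldots,k$ are tight. Step 3 is executed only when the order $k+1$ is not tight. It preserves every $\delta_l$ and strictly decreases $\hat\delta_{k+1}$.*

In Step 1 we have $t=\hat\delta_{k+1}-\hat\delta_k$. By (1), some optimal matching of size $k$ covers $I$ and $J$. Therefore $p$ vanishes outside $I$, $q$ vanishes outside $J$, and $A^*[I,J]$ is nonsingular.

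### 2.4 Uniform Matrices

The *degree* $\rho_i$ of a nonzero row $i$ is the maximum degree of its entries. Its *leading vector* is the coefficient vector of $x^{\rho_i}$. We call a matrix *uniform* if no row is zero and no leading vector has a zero component. For such matrices the choice of a dual solution hardly matters.

**Lemma 1** *Let $A$ be uniform with $m\ge n$ and $\rho_1\ge\cdots\ge\rho_m$. Let $(p,q,t)$ be optimal for $\mathrm{DLP}(A,K)$.*

1. *If $K<n$, then $\rho_{K+1}\le t\le\rho_K$ and $p_i=\max(\rho_i-t,0)$. Row $i$ of $A^*$ is its leading vector if $\rho_i\ge t$, and is zero otherwise.*
2. *If $K=m=n$, then $p_i-\rho_i$ is independent of $i$, and $A^*$ consists of all the leading vectors.*
3. *If the $\rho_i$ are distinct, an order $l\le n$ is tight if and only if the first $l$ leading vectors are linearly independent.*

*Proof* Every assignment of the first $K$ rows to distinct columns is an optimal matching. Hence $p_i+q_j+t=\rho_i$ for all $i\le K$ and all $j$, and $p_i=0$ for $i>K$. This gives the second claim. If $K<n$, each column is missed by some optimal matching, so $q=0$. Feasibility then gives the first claim.

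For the third claim, only a minor on the first $l$ rows can have degree $\hat\delta_l=\rho_1+\cdots+\rho_l$. Its coefficient in that degree is the corresponding minor of the leading vectors. □

For $n\ge3$, let $W$ be the $n\times n$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its eigenvalues are $n-2$ and $-2$, so it is nonsingular. The product $BW$ is uniform if each leading vector of $B$ has exactly one nonzero component, or exactly two with different absolute values. Row degrees and linear relations among leading vectors are the same for $B$ and $BW$. We may therefore follow row operations on $B$.

## 3 Matrix Modification with Lookahead

### 3.1 Row Elimination

Let $(p,q,t)$ be optimal for $\mathrm{DLP}(A,K)$, and suppose that $\operatorname{rank}A^*<K$. The following operation is a *row elimination aimed at $K$*.

1. Scan the rows $A^*_i$ of $A^*$ in nonincreasing order of $p_i$, breaking ties arbitrarily. Select each row that is independent of those selected before it.
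2. Express each remaining row as $A^*_i=\sum_l c_{il}A^*_l$ in terms of the selected rows. For each $l$, subtract $c_{il}x^{p_i-p_l}$ times row $l$ of $A$ from row $i$ of $A$.

The transformation is biproper and keeps $(p,q,t)$ feasible. The new tight coefficient matrix has fewer than $K$ nonzero rows, so $\hat\delta_K$ strictly decreases.

This is the modification that the algorithm for a specified order $K$ uses when $\operatorname{rank}A^*<K$ ([9]; [11, Section 7.1]). That algorithm has further modifications, some on columns, for other kinds of failure. Our statements about it concern the runs that use row elimination whenever $\operatorname{rank}A^*<K$.

Let $\kappa(A)$ be the largest $k\le r$ such that the orders $1,\ldots,k$ are all tight. We call $K-\kappa(A)$ the *lookahead* of the elimination. Step 3 of the Murota–Sato algorithm is a row elimination with lookahead one, in which $I$ is scanned first.

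### 3.2 Construction of the Matrix

Let $n=2N\ge8$. Denote the unit row vectors, in order, by $e_1,f_1,\ldots,e_N,f_N$. Put

$$w_i=z^7e_{i-1}+z^{10}e_i,\qquad a_2=1,\quad a_3=2,\quad a_{j+1}=a_j^{-2}\ \ (j\ge3).$$

For $3\le j\le N$, let $B^{(j)}$ be the matrix whose rows, in order, are $P_1,S_1,\ldots,P_N,S_N$, where

$$\begin{aligned}
P_i&=-z^{10}e_i,\qquad S_i=z^{13}f_i &&(i\le j-2),\\
P_{j-1}&=-a_{j-1}z^4f_{j-2}-w_{j-1},\\
S_{j-1}&=(1+a_{j-1}z+a_{j-1}^2z^2)\,w_{j-1}+z^{13}f_{j-1},\\
P_j&=(1-a_jz-a_ja_{j-1}z^2)\,e_{j-1}+z^3(1-a_jz)f_{j-1}-w_j,\\
S_i&=e_{i-1}+z^3f_{i-1}+z^{13}f_i &&(i\ge j),\\
P_i&=z^{-4}f_{i-2}+e_{i-1}+z^3f_{i-1}-w_i &&(i>j).
\end{aligned} \tag{2}$$

Define

$$A^{(j)}=ZB^{(j)}W,\qquad Z=\operatorname{diag}(z^{18},z^{36},\ldots,z^{18n}).$$

The input is $A^{(3)}$. The matrix $B^{(3)}$ is lower triangular with nonzero diagonal, so $A^{(3)}$ is nonsingular. In each row of $B^{(3)}$, distinct terms have distinct exponents, and these lie in $[-4,13]$. Hence $A^{(3)}$ has coefficients in $\{0,\pm1,\pm2\}$ and satisfies $d\le18n$.

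The construction works by repeated squaring. Row $S_j$ is reduced twice by $P_j$ and acquires the coefficient $a_j^2$. This coefficient then serves once as the pivot for $P_{j+1}$. Meanwhile, the remaining terms keep the earlier rows from taking over these pivots.

### 3.3 Seven Eliminations

**Lemma 2** *Let $3\le j<N$. Starting from $A^{(j)}$, repeatedly choose an order $K$ with*

$$\min\{\kappa(A)+4,\,n\}\le K\le n \tag{3}$$

*and an optimal solution of $\mathrm{DLP}(A,K)$, where $A$ is the current matrix. Then row elimination is applicable seven times in succession, and its results do not depend on the choices. The seventh result is $A^{(j+1)}$.*

*Proof* We first follow the process in which the leading vectors of all rows are scanned from the top down. We then show that every choice satisfying (3) gives this process.

In the computation below, the exponents in $B$ stay in $[-4,13]$, so the row degrees of $ZB$ are always strictly decreasing. Also, every leading vector of $B$ is a multiple of a unit vector, which we call the *position* of the row. Thus a row is modified exactly when an earlier row has the same position. Its leading term is then cancelled by a monomial multiple of the first such row.

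Abbreviate

$$e=e_{j-1},\quad f=f_{j-1},\quad \bar e=e_{j-2},\quad \bar f=f_{j-2},\quad a=a_j,\quad \alpha=a_{j-1}.$$

We verify that the positions are those of Table 1.

**Table 1** Positions before each elimination. A star marks a modified row.

| Elimination | $P_{j-1}$ | $S_{j-1}$ | $P_j$ | $S_j$ | $P_{j+1}$ |
|---|---|---|---|---|---|
| 1 | $\bar f^{\,*}$ | $\bar e^{\,*}$ | $e$ | $e^*$ | $f$ |
| 2 | $\bar e^{\,*}$ | $\bar e^{\,*}$ | $e$ | $e^*$ | $f$ |
| 3 | $e$ | $\bar e^{\,*}$ | $e^*$ | $e^*$ | $f$ |
| 4 | $e$ | $e^*$ | $e^*$ | $e^*$ | $f$ |
| 5 | $e$ | $e^*$ | $e^*$ | $f$ | $f^*$ |
| 6 | $e$ | $e^*$ | $f$ | $f^*$ | $e^*$ |
| 7 | $e$ | $f$ | $f^*$ | $f^*$ | $e^*$ |

The rows before these five are single terms with the distinct positions $e_i,f_i$ for $i\le j-2$. They never change, and reduction by one of them simply deletes a leading term. The rows after these five have distinct positions of index at least $j$. They are neither modified nor used.

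*Rows $P_{j-1}$ and $S_{j-1}$.* Initially

$$\begin{aligned}
P_{j-1}&=-\alpha z^4\bar f-z^7\bar e-z^{10}e,\\
S_{j-1}&=(z^7+\alpha z^8+\alpha^2z^9)\bar e+(z^{10}+\alpha z^{11}+\alpha^2z^{12})e+z^{13}f.
\end{aligned}$$

Eliminations 1 and 2 leave $P_{j-1}=-z^{10}e$. From elimination 3 on, this row deletes the leading term of every later row at position $e$. Eliminations 1–6 therefore leave $S_{j-1}=z^{13}f$.

*Eliminations 1 and 2 on the other rows.* The first subtracts $P_j$ from $S_j$ and gives

$$S_j=(az+a\alpha z^2)e+az^4f+w_j+z^{13}f_j.$$

The second subtracts $azP_j$ and gives

$$S_j=\big((a^2+a\alpha)z^2+a^2\alpha z^3\big)e+a^2z^5f+(1+az)w_j+z^{13}f_j.$$

The displayed coefficients are nonzero because $a,\alpha>0$.

*Eliminations 3 and 4.* These delete the first two terms of $P_j$ and of $S_j$. Now

$$S_j=a^2z^5f+(1+az)w_j+z^{13}f_j,$$

while $P_j$ still has the leading term $-a\alpha z^2e$.

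*Elimination 5.* Row $P_j$ becomes $z^3(1-az)f-w_j$. At the same time $a^{-2}z^{-9}S_j$ is subtracted from $P_{j+1}$. With $a'=a^{-2}=a_{j+1}$, this gives

$$P_{j+1}=-a'(z^{-2}+az^{-1})e+(1-a'z-a'az^2)e_j+z^3(1-a'z)f_j-w_{j+1}.$$

*Elimination 6.* The first term of $P_{j+1}$ is deleted, and $a^2z^2P_j$ is subtracted from $S_j$. Thus

$$S_j=a^3z^6f+(1+az+a^2z^2)w_j+z^{13}f_j.$$

*Elimination 7.* Row $S_{j-1}=z^{13}f$ deletes the leading terms of $P_j$ and $S_j$, and $P_{j-1}$ deletes that of $P_{j+1}$. The resulting rows are exactly (2) with $j+1$ in place of $j$.

It remains to consider an arbitrary choice satisfying (3). All the matrices $ZBW$ above are uniform. By Lemma 1(3), the first starred row has number $\kappa(A)+1$. In each line of Table 1, the three stars lie within four consecutive rows. Hence all starred rows have numbers at most $K$.

By Lemma 1(1) and (2), the nonzero rows of $A^*$ are the first $K$ or the first $K+1$ leading vectors. On these rows $p_i-\rho_i$ is constant, so they are scanned from the top down. It follows that $\operatorname{rank}A^*\le K-2$, and the row elimination is the one computed above. □

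### 3.4 The Exponential Lower Bound

**Theorem 1** *For every even $n\ge8$ there is a nonsingular $n\times n$ Laurent polynomial matrix, with $d\le18n$ and coefficients in $\{0,\pm1,\pm2\}$, that has the following property. Suppose that it is modified by row eliminations, each of which has lookahead at least four or is aimed at $n$. Then, for all choices of orders, optimal dual solutions and ties, the process lasts at least $7(n/2-3)$ eliminations. At that point the matrix has a coefficient of bit length greater than $2^{n/2-3}$.*

*Proof* By Lemma 2, $7(N-3)$ eliminations turn $A^{(3)}$ into $A^{(N)}$. Each entry of row $n-1$ of $A^{(N)}$ begins with the coefficients $\pm1$ and $\mp a_N$, where $a_N=2^{(-2)^{N-3}}$. □

The long number is a ratio of two coefficients of the same entry. Therefore clearing denominators or removing common factors from rows does not shorten it.

The large exponents in $Z$ can be traded for additional rows.

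**Corollary 1** *For infinitely many $n'$ there is a nonsingular $n'\times n'$ matrix, with $d\le157$ and coefficients in $\{0,\pm1,\pm2\}$, on which row eliminations aimed at $n'$ produce a coefficient of bit length greater than $2^{\sqrt{n'}/2-3}$, for all choices of optimal dual solutions and ties.*

*Proof* Let $B_\nu$ be row $\nu$ of $B^{(3)}$. Keep the first eight rows of $ZB^{(3)}$. For each $\nu\ge9$, introduce $\nu-1$ new columns with unit vectors $u_1,\ldots,u_{\nu-1}$. Replace the row $z^{18\nu}B_\nu$ by $z^{18}u_1$, and add the auxiliary rows

$$u_s-z^{18}u_{s+1}\quad(1\le s\le\nu-2),\qquad u_{\nu-1}-z^{18}B_\nu .$$

Finally, multiply on the right by the matrix $W$ of the new order $n'\le n^2$. All exponents of $z$ lie between $0$ and $18\cdot8+13=157$.

We apply Lemma 1(2). The auxiliary rows have degree $0$ and distinct positions, and they are never modified. Each elimination moves row $\nu$ one step along its auxiliary rows, until it equals $z^{18\nu}B_\nu$ after $\nu-1$ eliminations. These row operations alone give a block triangular matrix with nonsingular diagonal blocks, so the input is nonsingular.

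Let $i\ge5$. In the process of Lemma 2, the rows $P_i$ and $S_i$ are neither modified nor used during the first $7(i-4)+4$ eliminations. In the new matrix they are restored within $2i-1\le7(i-4)+4$ eliminations. The process thus takes place unchanged and produces $a_N$. □

For the determinant alone one may use unimodular transformations instead of biproper ones, as in [10]. Row elimination becomes unimodular if the rows are scanned in nondecreasing order of $p_i$.

**Corollary 2** *The conclusion of Theorem 1 also holds, for a matrix with the same parameters, when all row eliminations are unimodular and aimed at $n$.*

*Proof* Replace $Z$ by $Z^{-1}$. The row degrees are now strictly increasing, so by Lemma 1(2) the rows are again scanned from the top down. The computation on $B$ is unchanged. □

## 4 Example

*Example 1* Consider the first seven eliminations, for which $j=3$, $a=2$ and $\alpha=1$. Initially

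$$P_3=(1-2z-2z^2)e_2+z^3(1-2z)f_2-w_3,\qquad S_3=e_2+z^3f_2+z^{13}f_3 .$$

Two eliminations give

$$S_3=(6z^2+4z^3)e_2+4z^5f_2+(1+2z)w_3+z^{13}f_3 .$$

Row $S_3$ has two terms in front of $f_2$, whereas $P_3$ has three. Hence $S_3$ reaches the position $f_2$ first, and its coefficient $4$ becomes the pivot for $P_4$. After the seventh elimination,

$$P_4=\left(1-\tfrac14z-\tfrac12z^2\right)e_3+z^3\left(1-\tfrac14z\right)f_3-w_4 .$$

The values $a_3,a_4,\ldots$ are $2,\ 1/4,\ 16,\ 1/256,\ 65536,\ldots$. For $n=100$, the matrix obtained after $329$ eliminations contains a coefficient of more than $10^{14}$ bits.

## 5 Complexity Analysis

### 5.1 Worst Case Analysis

We now turn to the Murota–Sato algorithm. Let the input $A^0$ have integer coefficients of absolute value at most $2^b$, where $b,d\ge1$. Multiplying the input by a power of $x$ does not affect the row operations, so we assume $d_{\max}=0$ and $d_{\min}=-d$. All matrices $A$ in the run are then polynomial in $z$.

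We write $[z^s]\varphi$ for the coefficient of $z^s$ in $\varphi$, and $\|\varphi\|$ for the sum of the absolute values of the coefficients of a polynomial. *Phase $k$* is the part of the run in which $|I|=k$. Since $I$ only grows, we number the rows so that $I=\{1,\ldots,k\}$ in phase $k$.

Put

$$s_k=\delta_k-\delta_{k+1}\quad(1\le k<r),\qquad s_r=(r+1)d,\qquad T=\sum_{k=1}^r(s_k+1).$$

Since $0=\delta_1\ge\delta_2\ge\cdots\ge\delta_r\ge-rd$, we have $s_k\ge0$ and

$$T\le rd+(r+1)d+r\le4dr. \tag{4}$$

**Lemma 3** *In Step 3 of phase $k$, we have $0\le p_l\le s_k$ for every $l\in I$. The phase contains at most $s_k+1$ modifications.*

*Proof* Let $l$ be matched to $j$ in an optimal matching on $I\times J$. Then $p_l+q_j+t=\deg A_{lj}\le0$, so $0\le p_l\le-t$.

For $k<r$ we have $t=\hat\delta_{k+1}-\delta_k\ge-s_k$. For $k=r$, the test in Step 1 gives $t\ge-(r+1)d-\delta_r\ge-s_r$. Finally, each modification decreases the integer $t$, by Proposition 1. □

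Rather than estimate $A$ step by step, we study the inverse $Y$ of the accumulated row transformation, so that $A^0=YA$. For phase $k$, define

$$Q^{(k)}=A^0[R\setminus I,J]\;A^0[I,J]^{-1}.$$

This matrix depends only on the input and the sets $I,J$. The next lemma shows that a modification overwrites a coefficient of $Y$ by a value that does not involve the old entries of that row.

**Lemma 4** *The matrix $Y$ is lower triangular with unit diagonal, and its columns outside $I$ are unit vectors. A modification in phase $k$ changes only the coefficients $[z^{p_l}]Y_{il}$ with $l\le k<i$. Their new values are*

$$[z^{p_l}]\sum_{h=l}^kQ^{(k)}_{ih}\,Y_{hl}. \tag{5}$$

*Proof* A modification multiplies $A$ on the left by $\mathrm{Id}+E$, where $E_{il}=\tilde U_{il}z^{p_l}$ for $l\le k<i$ and $E$ is zero elsewhere. We have $E^2=O$. By induction the columns of $Y$ outside $I$ are unit vectors, so $YE=E$. Hence $Y$ becomes $Y(\mathrm{Id}-E)=Y-E$. This proves everything except (5).

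For $i\notin I$, the identity $A^0=YA$ gives

$$A^0[I,J]=Y[I,I]\,A[I,J],\qquad A^0[i,J]=Y[i,I]\,A[I,J]+A[i,J].$$

Therefore

$$A[i,J]\,A[I,J]^{-1}=Q^{(k)}[i,I]\,Y[I,I]-Y[i,I]. \tag{6}$$

On the other hand, $p_i=0$ and $A^*[I,J]$ is nonsingular. The definition of $A^*$ thus gives

$$A[i,J]\,A[I,J]^{-1}=\big(A^*[i,J]\,A^*[I,J]^{-1}+O(z)\big)\operatorname{diag}(z^{p_1},\ldots,z^{p_k}).$$

So the coefficient of $z^{p_l}$ in component $l$ of (6) is $-\tilde U_{il}$. The new coefficient $[z^{p_l}]Y_{il}-\tilde U_{il}$ therefore equals (5). □

Put $\Lambda=(r(d+1)2^b)^r$. Every minor $\varphi$ of $A^0$ satisfies $\|\varphi\|\le\Lambda$.

**Lemma 5** *The entries of $Q^{(k)}$ are power series in $z$. There is an integer $\Delta_k$ with $1\le\Delta_k\le\Lambda$ such that each coefficient $[z^s]Q^{(k)}_{ih}$ has denominator dividing $\Delta_k^{s+1}$ and absolute value at most $\Lambda^{s+1}$.*

*Proof* By Cramer's rule, $Q^{(k)}_{ih}$ is, up to sign, a minor of $A^0$ of order $k$ divided by $\det A^0[I,J]$. This denominator equals $\det A[I,J]$ by Lemma 4, and it has the maximum degree $\delta_k$ by (1).

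After cancelling a power of $z$, we can write $Q^{(k)}_{ih}=\varphi/\psi$ with $\varphi,\psi\in\mathbb{Z}[z]$, $\psi(0)\ne0$ and $\|\varphi\|,\|\psi\|\le\Lambda$. Here $\psi$ is independent of $i$ and $h$. Put $\Delta_k=|\psi(0)|$. The coefficients $y_s$ of $\varphi/\psi$ satisfy

$$\psi(0)\,y_s=[z^s]\varphi-\sum_{u=1}^s([z^u]\psi)\,y_{s-u}.$$

The claim on denominators follows by induction. Moreover, $|y_0|\le\Lambda$, and $|y_s|\le\Lambda+(\Lambda-1)\Lambda^s\le\Lambda^{s+1}$ for $s\ge1$. □

**Theorem 2** *Let the input have rank $r$ and integer coefficients of absolute value at most $2^b$, with $b,d\ge1$. In every run of the Murota–Sato algorithm, all coefficients of the matrices $A$ and all entries of the matrices $\tilde U$ have bit length*

$$O\big(dr^2(b+\log dr)\big).$$

*The algorithm runs in time polynomial in $m,n,d,b$ in the bit model.*

*Proof* If phase $k$ occurs, put $D_k=\Delta_k^{s_k+1}$ and $G_k=\Lambda^{3(s_k+1)}$. Otherwise put $D_k=G_k=1$. For $l\le i$ define

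$$D(l,i)=\prod_{l\le k<i}D_k,\qquad G(l,i)=\prod_{l\le k<i}G_k .$$

We claim that, at all times, each coefficient of $Y_{il}$ has denominator dividing $D(l,i)$ and absolute value at most $G(l,i)$.

The claim holds initially. Consider a new value (5). By Lemma 3, it is a sum of at most $k(s_k+1)$ products. Each product has the form $[z^s]Q^{(k)}_{ih}$ times a coefficient of $Y_{hl}$, with $s\le s_k$ and $l\le h\le k<i$. By Lemma 5 and induction, its denominator divides $D_kD(l,h)$, which divides $D(l,i)$. The absolute value of the sum is at most

$$k(s_k+1)\Lambda^{s_k+1}G(l,k)\le G_k\,G(l,k)\le G(l,i).$$

This proves the claim.

For $i>l$, the entry $(Y^{-1})_{il}$ is a signed sum of products

$$Y_{i_0i_1}Y_{i_1i_2}\cdots Y_{i_{c-1}i_c},\qquad i=i_0>i_1>\cdots>i_c=l .$$

A nonzero product has $i_1\le r$. So there are at most $2^r$ nonzero products, each with at most $r$ factors. By Lemmas 3 and 4, each factor involves only the powers $z^0,\ldots,z^{T-1}$.

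The intervals $[i_1,i_0),[i_2,i_1),\ldots$ are disjoint, so each $D_k$ and each $G_k$ is used at most once in a product. Consequently $Y$ and $Y^{-1}$ have the common denominator $\prod_kD_k\le\Lambda^T$, and

$$\|(Y^{-1})_{il}\|\le(2T)^r\Lambda^{3T}.$$

Each row of $Y^{-1}$ has at most $r+1$ nonzero entries. Hence the coefficients of $A=Y^{-1}A^0$ have bit length $O(T\log\Lambda+r\log T)$, which is the stated bound by (4). The bound also holds for $\tilde U_{il}$, since this is the difference of an old and a new coefficient of $Y_{il}$.

Finally, there are at most $T$ modifications and at most $r$ executions of Step 4, and each entry of $A$ has at most $d+rT$ terms. Each pass consists of matching computations, Gaussian elimination and row operations on data of polynomial size. These take polynomial time (see [2] for Gaussian elimination). □

The proof of Lemma 4 uses that every row added to another row remains a pivot row. This is what fails in Table 1: row $P_j$ is added to $S_j$, but is not a pivot row when $S_j$ is used in elimination 5.

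### 5.2 Tightness of the Bounds

**Theorem 3** *Let $g,d\ge1$, $b\ge2$ and $m\ge n=2g+1$. There is an $m\times n$ matrix of rank $n$, with $d_{\max}-d_{\min}=d$ and integer coefficients of absolute value at most $2^b$, on which every run of the Murota–Sato algorithm makes exactly $dg$ modifications. The final matrix has at least $dn(m-n+1)$ coefficients of bit length greater than $(b-1)dg^2$.*

*Proof* Put $\beta=2^{b-1}$, $\gamma=\beta^g$ and $\theta=1+z+\cdots+z^{d-1}$. Denote the unit row vectors by $e_1,\ldots,e_g,f_1,\ldots,f_{g+1}$. Let the first $2g$ rows of $B$ be

$$e_i-\beta e_{i+1}\quad(1\le i<g),\qquad e_g-\beta z\theta\,e_1,\qquad f_i-z^df_{i+1}\quad(1\le i\le g).$$

Let each of the remaining $m-n+1$ rows be $z(\beta e_1+f_1)$. The input is $BW$. It is uniform, and its coefficients have absolute value at most $\beta+1\le2^b$.

The first $2g$ rows of $B$ have degree $0$, and their leading vectors form a basis of the span of $e_1,\ldots,e_g,f_1,\ldots,f_g$. The first $g$ rows, combined with the multipliers $1,\beta,\ldots,\beta^{g-1}$, give

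$$(1-\gamma z\theta)\,e_1. \tag{7}$$

Thus the row space over $\mathbb{Q}(z)$ contains $e_1$, hence also $f_1$, and hence every unit vector. So the rank is $n$, and Step 1 does not halt while $k<n$.

By Lemma 1(1), the first pass has $t=0$ and $\operatorname{rank}A^*=2g$. Step 4 then makes $I$ the set of the first $2g$ rows.

We claim that after $s\le dg$ modifications each remaining row of $B$ is

$$z^{s+1}\varphi_s\,e_1+z^{1+d\lceil s/d\rceil}f_{1+\lceil s/d\rceil}, \tag{8}$$

where

$$\varphi_0=\beta,\qquad \varphi_{s+1}=\frac{\varphi_s-\varphi_s(0)}{z}+\gamma\,\varphi_s(0)\,\theta .$$

By induction, for $s\ge1$ the polynomial $\varphi_s$ involves exactly the powers $z^0,\ldots,z^{d-1}$, with coefficients at least $\beta\gamma^s$.

Suppose that (8) holds for $s$. The matrix $BW$ is still uniform. We have $t=\hat\delta_n-\hat\delta_{n-1}=-(s+1)$, so by Lemma 1(1) the matrix $A^*$ consists of all the leading vectors.

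If $s<dg$, the leading vector of (8) has no component at $f_{g+1}$, so Step 3 is executed. It subtracts $\varphi_s(0)z^{s+1}$ times (7). When $d$ divides $s$, it also subtracts $z^{s+1}(f_{1+s/d}-z^df_{2+s/d})$. The result is (8) for $s+1$.

If $s=dg$, the leading vector has a component at $f_{g+1}$. Then $\operatorname{rank}A^*=n$, and no further modification takes place. Each entry in the last $m-n+1$ rows of $BW$ now equals $z^{dg+1}(\pm\varphi_{dg}\pm1)$. It has $d$ coefficients of absolute value at least $\beta\gamma^{dg}-1\ge2^{(b-1)dg^2}$. □

## 6 Conclusion

In the worst case, the Murota–Sato algorithm makes $\Theta(dr)$ modifications and, for $b\ge\max(2,\log dr)$, reaches coefficients of $\Theta(dr^2b)$ bits. It is a polynomial-time algorithm over $\mathbb{Q}$. This guarantee does not extend to row eliminations with lookahead four or more, nor to row eliminations aimed directly at the determinant. We have not settled lookaheads two and three.
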